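# ProbeCUR: Minimax rates and a computational barrier for two-cost matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-cost matrix completion, a budget buys cheap, noisy columns and expensive, accurate entries. The existing guarantee for this model covers one algorithm on dense, incoherent, well-conditioned matrices. This paper determines, up to logarithmic factors, the smallest error that any adaptive algorithm can guarantee on *all* rank-$r$ matrices. The two modalities can multiply in value: with exact entries, the optimal error eventually decays as the inverse product of the two sample sizes. The answer also depends on whether a column can be observed again with fresh noise. If it can, the optimal rate is attained in polynomial time. If it cannot, there is a range in which the optimal error from $N$ exact entries scales as $N^{-1/3}$. In that range, assuming planted clique is hard, efficient algorithms are polynomially worse, and we find their optimal rate as well. We also obtain the minimax rate for column-incoherent matrices when only a few columns are affordable.

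## 1 Introduction

Matrix completion (MC) estimates a low-rank matrix $A\in\mathbb R^{m\times n}$ from limited measurements. When the measurements are entries, low rank is not enough, because a single huge entry is almost certain to be missed. MC guarantees therefore assume incoherence or bounded entries.

Hu, Gittens and Magdon-Ismail [1] proposed a model with a second modality, in which whole columns are available cheaply but with more noise. They showed that a mixture of the two can outperform nuclear norm completion, and asked how the budget should be divided. Behind this lies a more basic question: how accurate can any method be for a given budget, and how much does mixing gain?

This paper answers the question with no assumption on $A$ beyond its rank. An accurate reading of $r$ well-chosen rows and columns determines $A$, so the difficulty lies in finding them. The cheap observations are most valuable as a guide for this search. Table 1 gives the resulting rates in the simplest case.

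| Number of exact entries | Fresh column noise | Persistent column noise, any algorithm | Persistent column noise, polynomial time |
|---|---|---|---|
| $N<rn/4$ | $n$ | $n$ | $n$ |
| $rn\log^3n\lesssim N\le n^{3/2}$ | $\sqrt n$ | $n/N^{1/3}$ | $n^2/N$ (†) |
| $\max\{rn\log^3n,\ n^{3/2}\}\lesssim N\ll n^2$ | $n^2/N$ | $n^2/N$ | $n^2/N$ |

**Table 1.** Optimal squared Frobenius error over all $n\times n$ matrices of rank $r$, from $\Theta(n)$ column observations of noise variance $\sigma_c^2$. Errors are in units of $r\sigma_c^2$, up to logarithmic factors. The lower bound in (†) assumes that planted clique is hard, and holds up to a factor $n^{\delta}$ for every $\delta>0$. All other bounds are unconditional.

Take $r=1$ and $N=\tilde\Theta(n)$. Columns alone give error $n$, and entries alone give no finite guarantee. Together they give $\sqrt n$ when columns can be resampled, and $n^{2/3}$ when they cannot. In the latter case, efficient algorithms remain at $n^{1-o(1)}$.

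Section 2 defines the model and reviews earlier work. Section 3 presents the probeCUR algorithm, states the results and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes. The structural lemmas are proved in the supplement.

## 2 Problem Statement

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $[X]_q$ for a best rank-$q$ approximation of $X$. The $j$th column of $X$ is $X_j$, and $P_U$ is the orthogonal projection onto a subspace $U$. The matrices $G,G'$ have independent standard Gaussian entries. Put
$$\nu=\max\{m,n\},\qquad \Lambda=\ln(8\nu).$$
The letters $C,c$ denote positive absolute constants that may change between occurrences. A tilde hides fixed powers of $\Lambda$.

### 2.2 Problem formulation

An algorithm adaptively makes at most $D$ column queries and at most $N$ entry queries, and returns $\overline A$.

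- A column query costs $p_c$ and returns the column with independent $\mathcal N(0,\sigma_c^2)$ noise on each coordinate.
- An entry query costs $p_e$ and returns the entry with independent $\mathcal N(0,\sigma_e^2)$ noise. We allow $\sigma_e=0$.

In the **fresh** model, which is that of [1], repeated queries of a column have independent noise. In the **persistent** model they return the same vector, as happens with a stored low-quality measurement. There we set $D=n$, so the algorithm sees one copy of $A+\sigma_cG$.

The *risk* of an algorithm on a class of matrices is the least $\xi$ such that $\Pr(\|A-\overline A\|^2\le\xi)\ge0.9$ for every $A$ in the class. The *minimax risk* is its infimum over algorithms. We write $\mathcal R_{\rm fresh}$ and $\mathcal R_{\rm pers}$ for the minimax risks on all matrices of rank at most $r$. The rates are expressed through
$$\sigma^2=\sigma_c^2\,\frac nD,\qquad S=\frac{mn}N .$$
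Running times are measured in $m$, $n$ and the number of queries, with real arithmetic and Gaussian sampling at unit cost.

### 2.3 Related Work

The closest work is [1], which proves an upper bound for the noisyCUR algorithm. We know of no published minimax theory for the two-cost model. From a single noisy copy of $A$, the minimax error is of order $r\nu\sigma^2$ [2]. From entries alone, the optimal results require incoherence [3] or bounded entries [4]. Adaptive sampling removes incoherence on one side [5,6], or replaces it with bounds on spikiness and conditioning [7]. Pairs of weak and strong oracles have also been studied in clustering [8].

Our algorithm builds on norm sampling and its iterated form [9,10], precision sampling [11], and shrinked leverage scores [1,12]. The idea of describing a sparse low-rank matrix by a few sparse rows and columns appears in [13].

Our lower bounds are related to submatrix detection [14,15], its planted clique hardness [16,17], and planted clique with queries [18]. In those problems all observations have the same quality, whereas here one exact query can expose the signal. We handle this by amplifying a small advantage with a noise operator, an approach inspired by [19,20].

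## 3 The probeCUR algorithm

ProbeCUR repeatedly finds a small subspace that holds a constant fraction of the residual $R=A-\overline A$, and then measures that part accurately. Since $\overline A$ is known, a query to $A$ is also a query to $R$.

A *pilot* is a new, independent observation $R+\sqrt v\,G$, where $v=O(\Lambda^3\sigma^2)$. Section 3.1 shows how to obtain pilots in both models. A *probe* receives a guess $E$ for $\|R\|^2$ and returns subspaces $U\subseteq\mathbb R^m$ and $V\subseteq\mathbb R^n$. We construct three probes, each with a parameter $K$ that governs how small a residual it can find.

- The **entry probe** has $K=S$. It queries entries where a pilot is large.
- The **column probe** has $K=\sqrt m$. It resamples columns to test their norms, and so needs fresh noise.
- The **search probe** has $K=(\nu S)^{1/3}$ and is used when $S>\sqrt\nu$. It combines entry queries with an exhaustive search over sparse subspaces.

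The first two run in polynomial time. Let $\kappa$ be a large constant multiple of $r$, let $\rho=\kappa+r$, and for a large constant $C_1$ put
$$\Phi=C_1\Lambda\rho\,(\sigma_e^2\nu S+vK).$$

> **Algorithm 1: probeCUR**
>
> **Require:** the rank $r$, the noise levels, the parameters $D$ and $N$, and a probe.
>
> 1. Set $\overline A\leftarrow[Y]_r$, where $Y$ is a pilot of $A$.
> 2. Repeat steps 3–6 for $\lceil C\Lambda\rceil$ rounds, then return $\overline A$.
> 3. Run the probe with each guess $E=2^i\Phi$, $1\le i\le\lceil\log_2(64mn)\rceil$.
> 4. Let $U$ and $V$ be the sums of the returned subspaces. Add to $U$ the top-$\rho$ left singular subspace of a new pilot.
> 5. Read $s=\lceil C\Lambda N/\nu\rceil$ sampled rows and columns by entry queries. Form the unbiased estimates $F_1$ of $P_UR$ and $F_2$ of $RP_V$ defined in Section 3.1.
> 6. Set $\overline A\leftarrow[\,\overline A+\tfrac12(F_1+F_2)\,]_\kappa$.

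As written, the algorithm makes $O(\Lambda^3N)$ entry queries, so it is run with $N$ reduced by that factor. To state the main result, define
$$\psi(K)=r\min\{\sigma^2\nu,\ \ \sigma_e^2\nu S+\sigma^2K\},$$
$$K_{\rm fresh}=\min\{S,\sqrt m\},\qquad K_{\rm pers}=\min\{S,(\nu S)^{1/3}\}.$$

**Theorem 1.** *Suppose that $Cr\nu\Lambda^3\le N\le c\,mn$, and in the fresh model that $D\ge2n$. For $\star\in\{\rm fresh,pers\}$,*
$$c\Lambda^{-2}\,\psi(K_\star)\ \le\ \mathcal R_\star\ \le\ C\Lambda^{7}\,\psi(K_\star).$$
*The upper bound in the fresh model is attained in polynomial time. In the persistent model, a polynomial-time algorithm attains $C\Lambda^7\psi(S)$. These upper bounds hold for matrices of any rank after adding $C\|A-[A]_r\|^2$.*

*If instead $N<r\nu/4$, then both minimax risks are $\Theta(r\nu\sigma^2)$.*

The gap between $\psi(S)$ and $\psi(K_{\rm pers})$ cannot be closed efficiently. Recall the *planted clique hypothesis*. It states that, for fixed $\zeta>0$ and clique sizes at most $n^{1/2-\zeta}$, no randomized polynomial-time test distinguishes $G(n,1/2)$ from the same graph with a planted clique, with error probabilities summing to at most $1/2$ for all large $n$.

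**Theorem 2.** *Assume the planted clique hypothesis and fix $\delta>0$. Let $m=n$, and let $r$ and $N$ be efficiently computable functions of $n$ with $rn\le N\le n^{3/2}$. In the persistent model, even with $\sigma_e=0$, no polynomial-time algorithm has risk at most $n^{-\delta}r\sigma^2S$ on the matrices of rank at most $r$ for all large $n$.*

Theorem 1 also yields the rate in the low-budget setting of [1], where most columns are never bought. Call a matrix of rank at most $r$ *$\beta$-incoherent* if its column leverage scores are at most $\beta r/n$.

**Theorem 3.** *In the fresh model, let $\beta\ge3$, $C\beta r\Lambda\le D\le n/4$ and $N\ge Cr\nu\Lambda^3$. Put*
$$K_\beta=\begin{cases}\min\{\beta rm/N,\sqrt m\}&\text{if }N\le c\beta rm,\\ 0&\text{if }N\ge C\beta rm\Lambda.\end{cases}$$
*In both cases the minimax risk on $\beta$-incoherent matrices is*
$$\tilde\Theta\Big(r\sigma_e^2nS+r\min\{\sigma^2m,\ \sigma_e^2mS+\sigma^2K_\beta\}\Big),$$
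*and it is attained in polynomial time.*

**Comparison with the noisyCUR guarantee.** The bound in [1] contains a term proportional to $\varepsilon\|A\|^2$, and its sample sizes depend on the conditioning and density of $A$. None of these quantities appears above. Theorem 1 also dispenses with incoherence, at the price of observing every column.

**Comparison of budget allocations.** A budget $B$ buys at most $B/p_c$ columns and $B/p_e$ entries. Halving both numbers changes our rates by a constant factor. Within the stated ranges, an even split is therefore optimal up to logarithmic factors, even against strategies that choose the split adaptively. With fresh noise and exact entries, Theorem 1 gives the optimal error
$$\tilde\Theta\left(r\sigma_c^2\,\frac{np_c}{B}\,\min\Big\{\sqrt m,\ \frac{mnp_e}{B}\Big\}\right).$$
This decays as $B^{-2}$ once $B\ge n\sqrt m\,p_e$. Spending everything on columns gives $\Theta(r\nu\sigma_c^2np_c/B)$, and spending everything on entries gives infinite risk.

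### 3.1 Proof of the upper bounds in Theorem 1

The proof rests on two structural results. Fix $\eta=1/320$. Call $R$ *admissible for $E$* if
$$E/2\le\|R\|^2\le E\qquad\text{and}\qquad\|R-[R]_\rho\|\le\eta\|R\|.$$

**Lemma 1.** *Let $C\rho\nu\le N\le mn$ and $E\ge\Phi$. Each probe uses at most one pilot and $O(\Lambda N)$ entry queries, and returns subspaces of dimension $O(\rho)$. The column probe also uses $O(\Lambda D)$ column queries of variance $vD/n$. If $R$ is admissible for $E$, then*
$$\mathbb E\big(\|P_UR\|^2+\|RP_V\|^2\big)\ge c_1\|R\|^2,\qquad c_1=\eta^2/10.\tag{1}$$

It matters that $c_1$ does not depend on $\rho$. This lets us choose $\kappa$ so large that truncation loses less than a round gains. The loss is controlled by a matrix form of the hard thresholding bound of [21].

**Lemma 2.** *If $\operatorname{rank}L\le r$ and $\kappa\ge r+r/\gamma^2$ with $\gamma>0$, then $\|[M]_\kappa-L\|\le(1+2\gamma)\|M-L\|$ for every $M$.*

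*Proof of the upper bounds.* Let $\tau=\|A-[A]_r\|$. We bound expected errors; Markov's inequality then bounds the risk.

**Columns alone.** Averaging $\lfloor D/n\rfloor$ passes gives $Y=A+Z$, with noise variance at most $2\sigma^2$. Let $\overline A=[Y]_r$. Expanding $\|Y-\overline A\|^2\le\|Y-[A]_r\|^2$ gives
$$\|A-\overline A\|^2\le\tau^2+2\sqrt{2r}\,\|Z\|_2\,(\|A-\overline A\|+\tau).$$
Since $\mathbb E\|Z\|_2^2\le C\nu\sigma^2$, the expected error is at most $C(\tau^2+r\nu\sigma^2)$. It remains to attain the second term in $\psi$.

**Pilots.** An observation with Gaussian noise of variance $u$ can be *split* into $T$ independent observations of variance $Tu$ (cf. [17]). To do so, add $\sqrt{Tu}\,(g_t-\bar g)$ for $t=1,\dots,T$, where the $g_t$ are independent standard Gaussians with average $\bar g$.

Take $T=\lceil C\Lambda^3\rceil$ and $v=T\sigma^2$. In the persistent model, splitting gives $T$ pilots. In the fresh model, $d_j$ queries of column $j$ at variance $vD/n$ cost $\lceil d_j/T\rceil$ real queries. Since $D\ge2n$, we can simulate any adaptive sequence of $TD/2$ such queries. A pilot takes at most $2D$ of them. This suffices for all $O(\Lambda^2)$ probes.

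**Step 5.** Sample $s$ rows independently with probabilities
$$p_i=\frac{\|P_Ue_i\|^2}{2\dim U}+\frac1{2m}.$$
Let $F_1$ be the average of $P_Ue_iy_i^T/p_i$ over the samples, where $y_i^T$ is a new reading of row $i$ of $R$. Then $\mathbb EF_1=P_UR$, and the second moment of one term gives
$$\mathbb E\|F_1-P_UR\|^2\le\frac{2\dim U}{s}\big(\|R\|^2+mn\sigma_e^2\big).\tag{2}$$
Define $F_2$ symmetrically.

**One round.** Condition on the past, and put $x=\|R\|^2$ and $x_0=\max\{\Phi,\tau^2/\eta^2\}$. Since $\overline A$ has rank at most $\kappa$, we have $\|R-[R]_\rho\|\le\tau$.

We claim that (1) holds for the subspaces of step 4 whenever $x\ge x_0$. If $x\le32vmn$, then $R$ is admissible for one of the guesses, because $\Phi\ge v$. If $x>32vmn$, the singular subspace added in step 4 gives $\|R-P_UR\|\le\tau+2\sqrt v\|G\|$. Hence $\mathbb E\|R-P_UR\|^2\le2\tau^2+8vmn\le x/2$, which proves the claim.

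Let $M=\overline A+\frac12(F_1+F_2)$. Given $U$ and $V$, the mean of $A-M$ is $\frac12(R-P_UR)+\frac12(R-RP_V)$. By convexity its squared norm is at most
$$x-\tfrac12\big(\|P_UR\|^2+\|RP_V\|^2\big).$$
Both subspaces have dimension $O(\rho\Lambda)$. By (2), a large constant in $s$ makes the variance of $M$ at most
$$\frac{c_1}4\,\frac{\rho\nu}N\,(x+mn\sigma_e^2)\le\frac{c_1}4x+\Phi.$$
Thus, whether or not $x\ge x_0$,
$$\mathbb E\|A-M\|^2\le(1-c_1/4)\,x+Cx_0.$$

Choose a constant $\gamma$ with $(1+2\gamma)^3(1-c_1/4)\le1-c_1/8$, and let $\kappa=\lceil r+r/\gamma^2\rceil$. Lemma 2 with $L=[A]_r$ gives $\|A-[M]_\kappa\|\le(1+2\gamma)\|A-M\|+C\tau$. Therefore
$$\mathbb E\|A-[M]_\kappa\|^2\le(1-c_1/8)\,x+C(\Phi+\tau^2).$$

The initial expected error is at most $C(\tau^2+vmn)$. After $C\Lambda$ rounds it is at most $C(\tau^2+\Phi)$. Replacing $N$ by $N/(C\Lambda^3)$ gives $\Phi\le C\Lambda^7r(\sigma_e^2\nu S+\sigma^2K)$. Choosing the available probe with the smallest $K$ proves each upper bound. ∎

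## 4 Lower Bounds

There are two obstacles to accuracy. The first is the noise in estimating one factor of $A$ when the other is known.

**Lemma 3.** *In both models, for $p\in\{m,n\}$, the minimax risk is at least $c\,rp\min\{\sigma^2,\sigma_e^2S\}$. It is at least $c\,rp\sigma^2$ if $N<rp/4$, and at least $c\,rn\sigma_e^2S$ if $D\le n/4$. These bounds also hold on $3$-incoherent matrices.*

The second is the search. The next lemma says that accurate entries cannot help to estimate a signal of small support unless the noisy copy almost suffices to detect it. The reduction is efficient, so it yields both the statistical and the computational bounds. Fix $\varepsilon=10^{-3}$.

**Lemma 4.** *Let $N\ge r\nu$, $1\le s_0\le\varepsilon S$ and $\mu>0$. Let $W$ be a random $\{0,\pm1\}$ matrix of rank at most one, whose law is invariant under row and column permutations. Suppose that $W$ always has at most $s_0$ nonzero entries, and has at least $s_0/2$ with probability at least $0.99$. In the fresh model, suppose also that $D\ge n$ and that $W$ has only one nonzero column.*

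*If an algorithm has risk at most $c\,r\sigma^2s_0\mu^2/\Lambda^2$ on the matrices of rank at most $r$, then some test satisfies*
$$\Pr(\text{reject }G)\le0.01,\qquad\Pr(\text{reject }\mu W+G)\ge0.75.$$
*The test makes no queries. It uses polynomially many runs of the algorithm and samples of $W$, and polynomial additional time.*

### 4.1 Proof of the lower bounds in Theorem 1

Since $\psi(K)\le r\nu\min\{\sigma^2,\sigma_e^2S\}+r\sigma^2K$, Lemma 3 leaves only the term $r\sigma^2K_\star$ to be proved.

Let $W=xy^T$, or its transpose. Here $x\in\mathbb R^p$ with $p\in\{m,n\}$ has $k$ nonzero coordinates, and $y$ has $l$. The supports and signs are uniform and independent. Suppose that
$$k\le\sqrt{pl},\qquad s_0=kl\le\varepsilon S,\qquad\mu^2=\frac1{4l}.\tag{3}$$
The chi-squared divergence of $\mu W+G$ from $G$ satisfies
$$1+\chi^2=\mathbb E\exp\big(\mu^2\langle x,x'\rangle z\big),\qquad z=\langle y,y'\rangle,$$
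where primes denote independent copies.

The overlap of the supports of $x$ and $x'$ is dominated in convex order by a $\mathrm{Binomial}(k,k/p)$ variable [22]. Also $|\mu^2z|\le1$. The expectation given $z$ is therefore at most
$$\Big(1+\frac kp\big(\cosh(\mu^2z)-1\big)\Big)^k\le\exp\Big(\frac{k^2\mu^4z^2}p\Big)\le\exp\Big(\frac{z^2}{16l}\Big).$$
Given the supports, $z$ is a sum of at most $l$ independent signs, so $1+\chi^2\le(7/8)^{-1/2}$. The total variation distance is then below $0.14$, and the test of Lemma 4 cannot exist. Hence the minimax risk is at least $c\,r\sigma^2k/\Lambda^2$.

In the fresh model take $p=m$, $l=1$ and $k=\lfloor\min\{\varepsilon S,\sqrt m\}\rfloor$. In the persistent model take $p=\nu$. If $\varepsilon S\le\sqrt\nu$, take $l=1$ and $k=\lfloor\varepsilon S\rfloor$. Otherwise take
$$l=\big\lfloor(\varepsilon^2S^2/\nu)^{1/3}\big\rfloor,\qquad k=\big\lfloor\sqrt{\nu l}\big\rfloor.$$
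Each choice satisfies (3) and $k\ge cK_\star$. The blocks fit inside the matrix because $S\le\min\{m,n\}$. ∎

### 4.2 Proof of Theorem 2

We may assume $\delta<1/2$. Let $k=\lfloor n^{-\delta/4}\sqrt S\rfloor$. Since $\sqrt n\le S\le n$, we have $k\to\infty$ and $k\le n^{1/2-\delta/4}$.

Take a planted clique instance with $2n$ vertices and clique size $2k$, and keep the off-diagonal $n\times n$ block of its adjacency matrix. Under the null this block consists of fair bits. Under the alternative it has an all-ones rectangle, whose indicator we call $W$. For large $n$, $W$ meets the conditions of Lemma 4 with $s_0=k^2$.

We convert bits to Gaussians in the manner of [16,17]. Let $\phi_\mu$ be the $\mathcal N(\mu,1)$ density, with $\mu=c/\sqrt\Lambda$ so small that $\int(\phi_\mu-2\phi_0)_+\le n^{-3}$. By rejection sampling, replace each $1$ by a draw with density proportional to $\min\{\phi_\mu,2\phi_0\}$, and each $0$ by a draw with density proportional to $(2\phi_0-\phi_\mu)_+$. These two functions sum to $2\phi_0$. The result is thus within total variation $O(1/n)$ of $G$ under the null, and of $\mu W+G$ under the alternative.

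For large $n$ we have $n^{-\delta}S\le ck^2\mu^2/\Lambda^2$. Lemma 4 therefore turns the supposed algorithm into a polynomial-time test with total error at most $0.26+o(1)$. This contradicts the hypothesis. ∎

## 5 Conclusion

The optimal error in two-cost MC consists of an estimation term and a search term. The estimation term reflects the more precise of the two modalities. The search term depends on both, and it is the source of the polynomial gain from mixing and of the computational barrier. Resampling columns removes that barrier.

We have not optimized constants or logarithmic factors, and we have not evaluated probeCUR experimentally. The exact logarithms remain open, as does the shape of the transition between $N=r\nu/4$ and $N=Cr\nu\Lambda^3$.

# Supplementary Material

## A Proof of Lemma 1

A probe stops and returns zero subspaces if it would exceed its limit on queries or dimension. The resource bounds thus hold for every $R$. From now on, $R$ is admissible for $E$.

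Call an event *typical* if its probability is at least $0.99$ for a suitable choice of constants. Each probe relies on fewer than twenty typical events and at most one further event of probability at least $1/3$. We show that, on these events, $\|P_UR\|$ or $\|RP_V\|$ is at least $2\eta\|R\|$. This implies (1).

We use Gaussian tail bounds and the standard inequality
$$\Pr\big(|\chi_d^2-d|>2\sqrt{dx}+2x\big)\le2e^{-x}.\tag{4}$$
Put
$$a=8\eta=\tfrac1{40},\qquad q=\lceil\rho/\eta^2\rceil,\qquad h=\lceil200q/\eta^2\rceil,\qquad\bar\theta=\frac{aE}{2h}.$$
The assumption on $N$ ensures $h\le\min\{m,n\}$.

### A.1 From sampled columns to subspaces

Call $X$ *aligned* if $\|X\|\le\|R\|$ and $\langle R,X\rangle\ge a\|R\|^2$. An aligned matrix need not have low rank. The following lemma adapts the argument of [9].

**Lemma 5.** *Let $X$ be aligned.*

*(i) Keep each nonzero column $X_j$ independently with probability $\pi_j$, and add independent centered noise $z_j$. Suppose that*
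$$(1/\pi_j-1)\|X_j\|^2\le\|R\|^2/h,\qquad\mathbb E\|z_j\|^2\le\pi_j\|R\|^2/h.\tag{5}$$
*With probability at least $0.99$, the span $U$ of the resulting vectors satisfies $\|P_UR\|\ge5\eta\|R\|$.*

*(ii) There are subspaces $U$ and $V$, spanned by at most $10h$ columns and at most $10h$ rows of $X$ respectively, with $\|P_URP_V\|\ge4\eta\|R\|$.*

*Proof.* Scale so that $\|R\|=1$. Write $X'=[X]_q=XP$, where $P$ is an orthogonal projection of rank $q$. Since $\|X-X'\|_2\le q^{-1/2}$, splitting $R$ into $[R]_\rho$ and its remainder gives
$$\langle R,X-X'\rangle\le\sqrt{\rho/q}+\eta\le2\eta.$$
Hence $\langle R,X'\rangle\ge6\eta$.

Let $\hat X$ have $j$th column $(X_j+z_j)/\pi_j$ if $j$ is kept, and zero otherwise. Independence and (5) give
$$\mathbb E\|(\hat X-X)P\|^2\le\frac2h\sum_j\|Pe_j\|^2\le\frac{\eta^2}{100}.$$
The columns of $\hat XP$ lie in $U$, so $\|X'-P_UX'\|\le\eta$ with probability at least $0.99$. In that case $\|P_UR\|\ge\langle R,P_UX'\rangle\ge5\eta$, proving (i).

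For (ii), sample without noise using $\pi_j=\min\{1,h\|X_j\|^2\}$, and do the same for rows. With positive probability both samples have size at most $10h$ and both approximation errors are at most $\eta$. Then $\|X'-P_UX'P_V\|\le2\eta$, so $\|P_URP_V\|\ge\langle R,P_UX'P_V\rangle\ge4\eta$. ∎

Each probe marks $O(\rho)$ columns and then performs a **reading step**. It additionally marks each column independently with probability $h/n$, which typically adds $O(\rho)$ columns. It reads the marked columns by entry queries, averaging $\max\{1,\lceil2mn\sigma_e^2/E\rceil\}$ repetitions, and returns their span.

Since $E\ge\rho\sigma_e^2\nu S$, this costs $O(N)$ queries. The noise satisfies $\mathbb E\|z_j\|^2\le\|R\|^2/n$ and we have $\pi_j\ge h/n$, so the second condition in (5) holds.

### A.2 The entry probe

Say that weights $w_{ij}\ge0$ *cover* the entry $(i,j)$ if $R_{ij}^2\le w_{ij}$. The *energy* of a set of entries is the sum of $R_{ij}^2$ over it.

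**Lemma 6.** *Suppose known weights satisfy $\sum w_{ij}=O(EN/\rho)$ and cover energy at least $2a\|R\|^2$. Then $O(N)$ entry queries produce a subspace $U$ of dimension $O(\rho)$ with $\|P_UR\|\ge5\eta\|R\|$, provided five typical events occur.*

*Proof.* Draw independent thresholds $\theta_{ij}$, uniform on $[0,\bar\theta]$. Whenever $\theta_{ij}\le w_{ij}$, average $\max\{1,\lceil C\Lambda\sigma_e^2/\theta_{ij}\rceil\}$ queries of $R_{ij}$. Mark column $j$ if this average has magnitude at least $\frac23\sqrt{\theta_{ij}}$. Then perform the reading step.

Typically all thresholds exceed $\bar\theta/(100mn)$. The expectation of $1/\theta_{ij}$ restricted to this event is $O(\Lambda/\bar\theta)$. By Markov's inequality, the number of queries is typically
$$O\Big(\frac{\sum w_{ij}+\Lambda^2mn\sigma_e^2}{\bar\theta}\Big)=O(N).$$

Typically every average is within $\frac13\sqrt{\theta_{ij}}$ of $R_{ij}$. An entry then causes a mark only if $\theta_{ij}\le9R_{ij}^2$. The expected number of such entries is at most $9E/\bar\theta=O(\rho)$, so typically $O(\rho)$ columns are read. Conversely, every covered entry with $\theta_{ij}\le R_{ij}^2$ causes a mark.

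Call column $j$ *kept* if it contains a covered entry with $\theta_{ij}\le R_{ij}^2$, or is added in the reading step. These events are independent, and all kept columns are read. If $y_j$ is the covered energy in column $j$, then $\pi_j\ge1-e^{-y_j/\bar\theta}$. Hence $1/\pi_j-1\le\bar\theta/y_j$.

Let $X$ be the restriction of $R$ to the columns with $y_j\ge a\|R_j\|^2$. The other columns contain covered energy at most $a\|R\|^2$, so $X$ is aligned. The first condition in (5) holds because $\bar\theta/a\le\|R\|^2/h$. Apply Lemma 5(i). ∎

The bounds on cost and dimension in this proof do not use the assumption on covered energy.

The entry probe takes a pilot $Y$ and applies Lemma 6 with $w_{ij}=Y_{ij}^2$. Since $E\ge\rho vS$,
$$\mathbb E\sum w_{ij}\le E+vmn\le2EN/\rho.$$
An entry is covered whenever its noise has the same sign as the entry. The covered fraction of the energy therefore has mean at least $1/2$, and is at least $1/4$ with probability at least $1/3$. This proves Lemma 1 for the entry probe.

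### A.3 The column probe

Draw independent $\theta_j$, uniform on $[0,\bar\theta]$. Average $\lceil C\Lambda\sqrt m\,vD/(n\theta_j)\rceil$ queries of column $j$. This gives a vector $y_j$ with known noise variance $u_j\le\theta_j/(C\Lambda\sqrt m)$. Mark the column if $\|y_j\|^2-mu_j\ge\theta_j/2$, and then perform the reading step.

As in Lemma 6, the number of column queries is typically
$$n+O(\Lambda^2\sqrt m\,vD/\bar\theta)=O(\Lambda D),$$
because $E\ge\Lambda\rho v\sqrt m$. By (4) and a union bound, typically every $j$ satisfies
$$\big|\|y_j\|^2-mu_j-\|R_j\|^2\big|\le O\big(\sqrt{u_j\Lambda}\,\|R_j\|+u_j\Lambda\sqrt m\big)\le\tfrac14\|R_j\|^2+\tfrac18\theta_j.$$
The test thus marks column $j$ if $\theta_j\le\|R_j\|^2$, and only if $\theta_j\le4\|R_j\|^2$. Typically it marks $O(\rho)$ columns. Lemma 5(i) applies with $X=R$ and $\pi_j\ge\min\{1,\|R_j\|^2/\bar\theta\}$.

### A.4 The search probe

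Here $\sqrt\nu<S\le\nu/\rho$ and $K=(\nu S)^{1/3}$. Put $k=\lceil K\rceil$ and $l=\lceil K^2/\nu\rceil$. Then
$$kl\ge S,\qquad l\le2K^2/\nu\le2K,\qquad\rho\le\sqrt\nu\le K.\tag{6}$$
We split $R$ into five parts. Two can be found with entry queries, and the other three are sparse enough to be found in a pilot.

**The graph of large entries.** Let $\vartheta=E/(\rho S)$. Associate with each entry one noisy reading $z_{ij}$, which costs a query only when it is revealed. Since $\sigma_e^2\le\vartheta/(C_1\Lambda)$, typically all $mn$ readings have error at most $\frac13\sqrt\vartheta$.

Let $H$ be the bipartite graph of entries with $|z_{ij}|\ge\frac23\sqrt\vartheta$. Then $|H|\le9\rho S$, and $R_{ij}^2\le\vartheta$ outside $H$. Condition on the readings. Call a row or column *heavy* if its degree in $H$ exceeds $l$, and *light* otherwise. Call it a *hub* if it has more than $k$ heavy neighbours.

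**Finding the hubs.** Reveal each reading independently with probability $p=\min\{1,C\Lambda/S\}$. Let $n_i$ be the number of edges so found in row $i$, and reveal the whole row if $n_i\ge1$. Typically $\sum_in_i=O(p\rho S)=O(\Lambda\rho)$, and the total cost is $O(\Lambda N)$. The revealed rows determine
$$\mathrm{score}(j)=\sum_{i\text{ heavy},\ (i,j)\in H}\frac{n_i}{\deg i}.$$
Let $J$ be the set of columns with score at least $pk/2$.

For a hub $j$, the variable $l\cdot\mathrm{score}(j)$ is a sum of independent $[0,1]$ variables with mean greater than $pkl$. If $p<1$, this mean is at least $C\Lambda$ by (6). If $p=1$, the score is deterministic. By the Chernoff bound, $J$ typically contains every hub column. The scores sum to at most $\sum_in_i$, so
$$|J|=O(\rho S/k)=O(\rho l).$$
In the same way we obtain a set $I$ of $O(\rho l)$ rows that contains every hub row.

**The output.** Take a pilot $Y=R+\sqrt vG$. Let $\mathcal F_d$ be the family of subspaces, of $\mathbb R^m$ or $\mathbb R^n$ as appropriate, spanned by at most $10h$ vectors that are $d$-sparse with integer coordinates in $[-10\nu,10\nu]$. Counting gives $\log|\mathcal F_d|=O(\rho d\Lambda)$. The probe returns the sums of the subspaces produced by four procedures:

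- **(a)** Apply Lemma 6 with $w_{ij}=\vartheta+Y_{ij}^2\,\mathbf 1\{i\in I\text{ or }j\in J\}$.
- **(b)** Maximize $\|YP_V\|^2-vm\dim V$ over $V\in\mathcal F_l$.
- **(c)** Maximize $\|P_UY\|^2-vn\dim U$ over $U\in\mathcal F_l$.
- **(d)** Maximize $\|P_UYP_V\|$ over $U,V\in\mathcal F_k$.

The weights in (a) typically meet the requirement of Lemma 6, because
$$\mathbb E\sum w_{ij}\le EN/\rho+E+O(v\nu\rho l)=O(EN/\rho).$$
Here we used $v\rho l\le2v\rho K\le E$ and $\nu\le N/\rho$.

The statistic in (b) differs from $\|RP_V\|^2$ by $2\sqrt v\langle RP_V,G\rangle$ plus $v$ times a centered chi-squared variable with $m\dim V$ degrees of freedom. Use (4) and a union bound with $x=C\rho l\Lambda$. Typically the difference is uniformly at most
$$O\big(\sqrt{vEx}+v\sqrt{\nu\rho x}+vx\big)=O\big(\sqrt{E\,v\rho K\Lambda}+v\rho K\Lambda\big)\le\eta^2\|R\|^2.\tag{7}$$
The equality uses (6), and the last inequality holds for large $C_1$. The same bound applies to (c). For (d), typically every pair satisfies
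$$v\|P_UGP_V\|^2=O\big(v(\rho^2+\rho k\Lambda)\big)=O(v\rho K\Lambda)\le\eta^2\|R\|^2.\tag{8}$$

**One procedure succeeds.** Assign each entry to the first class that contains it:

1. entries outside $H$;
2. edges incident to a hub;
3. edges in a light row;
4. edges in a light column;
5. the remaining edges.

One class has energy at least $\|R\|^2/5$. The weights in (a) cover class 1 entirely. They cover each entry of class 2 with probability at least $1/2$, so they cover a quarter of its energy with probability at least $1/3$. Since $2a=1/20$, Lemma 6 handles both cases.

For the other classes, restrict $R$ to the class and round its entries toward zero to multiples of $\|R\|/(10\nu)$. This changes the restriction by at most $\|R\|/10$ in norm. The resulting matrix $X$ is therefore aligned, and it is a multiple of an integer matrix with entries in $[-10\nu,10\nu]$. Take $U$ and $V$ from Lemma 5(ii).

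In class 3 the rows of $X$ are $l$-sparse, so $V\in\mathcal F_l$ and $\|RP_V\|\ge4\eta\|R\|$. By (7), the maximizer in (b) captures energy at least $14\eta^2\|R\|^2$. Class 4 is handled symmetrically by (c).

In class 5 both ends of each edge are heavy and neither is a hub. All rows and columns of $X$ are then $k$-sparse, so $U,V\in\mathcal F_k$. By (8), the maximizers in (d) satisfy $\|P_UR\|\ge\|P_URP_V\|\ge2\eta\|R\|$. This completes the proof of Lemma 1. ∎

## B Proof of Lemma 2

Put $T=M-[M]_\kappa$, $x=\|[M]_\kappa-L\|$ and $y=\|M-L\|$. Expanding $y^2$ gives $x^2\le y^2+2\langle T,L\rangle$.

Let $P$ project onto the column space of $T$. The matrix $PL=P(L-[M]_\kappa)$ has rank at most $r$ and norm at most $x$, so $\langle T,L\rangle\le\sqrt r\,\|T\|_2\,x$. By Weyl's inequality, $\|T\|_2$ is at most the $(\kappa+1-r)$th singular value of $M-L$, and hence at most $y/\sqrt{\kappa+1-r}$. Thus $x^2\le y^2+2\gamma xy$, which gives $x\le(1+2\gamma)y$. ∎

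## C Proof of Lemma 3

If $p=n$, form $r$ disjoint groups of $\lfloor m/r\rfloor$ rows, and call the intersection of a group with a column a *cell*. If $p=m$, exchange the roles of rows and columns. There are $rp$ cells, each with at least $mn/(2rp)$ entries. Let $A$ be constant on cells and zero elsewhere, so that its rank is at most $r$. Give the cell values independent Gaussian priors of arbitrarily large variance.

Even under adaptive sampling, the likelihood factors over cells. The posterior therefore consists of independent Gaussians. Column queries supply at most $Dm$ scalar observations. Hence at least half of the cells receive both at most $4Dm/(rp)$ such observations and at most $4N/(rp)$ entry queries. Their posterior variances are at least
$$u=c\,rp\min\{\sigma_c^2/(Dm),\ \sigma_e^2/N\}.$$
A ball has the greatest Gaussian probability when it is centered at the mean. Thus any estimate has squared error at least $c\,mnu$ with posterior probability at least $1/2$. This is the first bound.

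If $N<rp/4$, the selected cells receive no entry queries, so the second term in $u$ can be dropped. If $p=n$ and $D\le n/4$, three quarters of the cells receive no column observations. Selecting among those cells lets us drop the first term.

For $p=m$, the column leverage scores are at most $1/\lfloor n/r\rfloor\le2r/n$. For $p=n$, center the prior at a large multiple of a matrix with $r$ diagonal all-ones blocks of size $\lfloor m/r\rfloor\times\lfloor n/r\rfloor$. By continuity of the row space, $A$ is then $3$-incoherent with probability at least $0.99$. The argument above does not depend on the prior mean, so the bounds hold on this class too. ∎

## D Proof of Lemma 4

In the persistent model let $\sigma_*=\sigma$. In the fresh model let $d_0=\lceil D/(\varepsilon n)\rceil$ and $\sigma_*^2=\sigma_c^2/d_0\ge\varepsilon\sigma^2/2$. By splitting, one copy of $A+\sigma_*G$ simulates the first $d_0$ queries of every column. Call any later query of a column an *excess* query. At most $\varepsilon n$ columns receive one, and none does in the persistent model.

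Rescale so that $\sigma_*=1$, and put $\alpha=1/(4\Lambda)$ and $t=\alpha\mu$. For small $c$, the assumed risk is at most $rs_0t^2/200$.

**Step 1: the algorithm produces a short list that meets the signal.** Let $F=\{(i,j):|\overline A_{ij}|\ge t/2\}$. The *list* of a run consists of the queried entries, the columns with excess queries, and the set $F$ if $|F|\le N$. It contains at most $2N$ entries and $\varepsilon n$ columns. It *hits* a matrix if one of its items contains a nonzero entry of that matrix.

Run the algorithm on $A=t(W_1+\dots+W_r)$, where the $W_b$ are independent copies of $W$. Call a nonzero entry of $W_b$ *private* if all other copies vanish there. By invariance, each nonzero entry fails to be private with probability at most $rs_0/(mn)\le\varepsilon$. Hence $W_1$ has at least $s_0/4$ private entries with probability at least $0.98$.

With probability at least $0.9$, the error is at most $rs_0t^2/200$. On this event $|F|\le1.02\,rs_0\le N$, since $rS\le\nu\le N$. Each copy that is not hit and has at least $s_0/4$ private entries contributes at least $s_0t^2/16$ to the error. There are thus at most $0.08r$ such copies. By exchangeability, the list hits $W_1$ with probability at least $1-0.1-0.02-0.08=0.8$.

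**Step 2: the queries can be simulated.** Given a matrix $Y$, define a random list $Q(Y)$ as follows. Draw $W_2,\dots,W_r$ and put $A'=t(W_2+\dots+W_r)$. Run the algorithm with $Y+A'$ as the noisy copy, and answer entry queries and excess queries as though the matrix were $A'$. Stop the run if it exceeds its query or time limits.

When $Y=tW_1+G$, couple this run with the true run of Step 1. They agree up to and including the choice of the first entry query or excess query that hits $W_1$. If there is no such query, they agree throughout. Therefore $Q(tW+G)$ hits $W$ with probability at least $0.8$.

Symmetrize $Q$ by randomly permuting the rows and columns of its input and undoing the permutations on its output. This preserves the hitting probability. On input $G$, each item $o$ is now listed with probability at most $p_o$, where $p_o=2/S$ for entries and $p_o=\varepsilon$ for columns. Note that $p_o\ge1/(mn)$.

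**Step 3: the list gives a test.** Define
$$f_o(Y)=\Pr(o\in Q(Y)),\qquad g_o(Z)=\mathbb E_{G'}f_o\big(\alpha Z+\sqrt{1-\alpha^2}\,G'\big).$$
Gaussian hypercontractivity [23] states that $\|g_o\|_{L^{1+u/\alpha^2}}\le\|f_o\|_{L^{1+u}}$ for $u>0$, with norms taken under the law of $G$. Choose $u=1/(2\Lambda)$. Since $0\le f_o\le1$,
$$\|g_o\|_{L^{1+8\Lambda}}\le p_o^{1/(1+u)}\le p_o\,(mn)^{u}\le e\,p_o.$$
By Markov's inequality and a union bound, $g_o(G)\le e^2p_o$ for all items, except with probability $2\nu^2e^{-8\Lambda}<0.001$.

Given $Z$, polynomially many independent simulations estimate every $g_o(Z)$ to within $p_o/2$, with failure probability at most $0.001$. Reject if some estimate exceeds $8p_o$. Since $e^2+1/2<8$, the test rejects $G$ with probability at most $0.01$.

Now let $Z=\mu W+G$. Given $W$, the matrix $\alpha Z+\sqrt{1-\alpha^2}\,G'$ is distributed as $tW+G$, so its list hits $W$ with probability at least $0.8$. If $g_o(Z)\le9p_o$ for all $o$, the conditional probability of a hit given $(Z,W)$ is at most
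$$9\,(2s_0/S+\varepsilon)\le27\varepsilon.$$
Hence some $g_o(Z)$ exceeds $9p_o$ with probability at least $0.8-27\varepsilon$. The test therefore rejects with probability at least $0.75$. ∎

## E Proof of Theorem 3

We use the following consequence of the matrix Chernoff bound [24]. Let $Q$ have at most $\nu$ orthonormal columns. Sample $s$ of its rows independently with probabilities $p_i\ge\|e_i^TQ\|^2/L$, and rescale them by $(sp_i)^{-1/2}$. If $s\ge CL\Lambda$, then the sampled Gram matrix is at least $I/2$ with probability at least $0.99$.

**Upper bound.** Let $A'$ consist of $n'=\lceil C\beta r\Lambda\rceil\le D/2$ uniformly sampled columns of $A$. Apply the bound above to a basis of the row space of $A$. With probability at least $0.99$, every subspace $U$ satisfies
$$\|A-P_UA\|^2\le\frac{2n}{n'}\|A'-P_UA'\|^2.\tag{9}$$

Estimate $A'$ using all the column queries and half of the entry queries. If $N\le c\beta rm$, use Theorem 1. If $N\ge C\beta rm\Lambda$, read all of $A'$ repeatedly by the modality that gives the smaller averaged variance, and truncate to rank $r$. Let $U$ be the column space of the estimate. It has dimension $O(r)$.

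Put $\nu'=\max\{m,n'\}$. The parameters $\sigma^2$ and $S$ of the smaller problem are, up to constants, $n'/n$ times the original ones. The expectation bounds of Section 3.1 and (9) thus give, with probability at least $0.98$,
$$\|A-P_UA\|^2=\tilde O\big(r\min\{\sigma^2\nu',\ \sigma_e^2\nu'S+\sigma^2K_\beta\}\big).$$
This is within the claimed rate if $\nu'=m$. Otherwise $\nu'\le n$, and the second term of the minimum is within the claimed rate because $K_\beta\le m$.

Finally, read $s=\lfloor N/(2n)\rfloor$ rows with the probabilities used in (2), and fit a matrix with columns in $U$ by weighted least squares. When the sampled Gram matrix is at least $I/2$, the fit differs from $P_UA$ by at most $2\|F_1\|$ in norm. Here $F_1$ is the estimator in (2) applied to $R=A-P_UA$, for which $P_UR=0$. By (2) and Markov's inequality, the total error is
$$O\big(\|A-P_UA\|^2+r\sigma_e^2nS\big)$$
with overall probability at least $0.9$.

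**Lower bound.** Lemma 3 gives $c\,r\sigma_e^2nS$ and $c\,rm\min\{\sigma^2,\sigma_e^2S\}$. It remains to obtain $r\sigma^2K_\beta$, up to logarithms, when $N\le c\beta rm$.

Let $n_0=\lfloor\beta r/2\rfloor$. Take any $m\times n_0$ matrix of rank at most $r$, repeat each column $g=\lfloor n/n_0\rfloor$ times, and pad with zero columns. The leverage scores of the result are at most $1/g\le\beta r/n$.

With fresh noise, queries to the large matrix can be simulated by queries to the small one. Averaging the repeated columns of an estimate gives an estimate of the small matrix whose squared error is at most $1/g$ times as large. Section 4.1, applied to $m\times n_0$ matrices, therefore bounds the risk below by
$$g\cdot\frac{c\,r}{\Lambda^2}\cdot\frac{\sigma_c^2n_0}{D}\min\Big\{\frac{mn_0}N,\sqrt m\Big\}\ \ge\ \frac{c\,r\sigma^2K_\beta}{\Lambda^2}.\qquad∎$$
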